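\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\interParagraphSpace}{\vspace{0.5cm}}

\begin{document}

\title{The price of continuity in neural network learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many parameters a learning algorithm needs if its output depends continuously on the training data. For $p$ examples in $\R^n$, $n\geq2$, divided into two classes of equal size, the least worst case number of training errors over all models with $N$ parameters is exactly $\max\{0,p/2-\lfloor N/n\rfloor\}$. For the interpolation of real labels the least number of parameters is $np/2+O(n+p)$, whereas $n+p$ suffice without continuity. The lower bounds hold for every architecture. Logistic and tanh networks with two hidden layers and $O(np)$ parameters admit real analytic perfect learning algorithms.

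\interParagraphSpace
\noindent\textbf{\textit{MSC Subject classification:}} 68T07, 68Q32, 41A05, 55M20
\end{abstract}

\section{Introduction}

How large must a neural network be if one continuous procedure is to train it on every data set of a given length? The question is motivated by backpropagation: for smooth activation functions, the weights obtained from a given initialization after a given number of steps depend continuously on the data. Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{HOPRS22} call a learning algorithm \emph{perfect} if it returns a global minimizer of the quadratic error whenever there is one. For the activation functions logistic, tanh and sin they prove that a continuously differentiable perfect algorithm for $p$ examples requires $N\geq p$ parameters. They also point out the lack of a general algorithmic model in which to pose the problem. This leaves open where feasibility begins, and whether the obstruction is due to neural networks or to the regularity of the algorithm.

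We show that continuity alone creates an obstruction, and that it is larger by a factor of about $n/2$, where $n$ is the dimension of the inputs. We admit as a model any family of functions indexed by $N$ real parameters. If the examples form two classes, the smaller one of size $k$, then the best continuous algorithm for the best model misclassifies in the worst case exactly
\[
\max\{0,\;k-\lfloor N/n\rfloor\}
\]
of its training examples. For real labels, the least number of parameters which permits continuous interpolation is
\[
\tfrac12\,np+O(n+p).
\]
Thus a continuous algorithm must output about half as many numbers as there are coordinates in its inputs, and half is enough. If $n$ is a power of two and the algorithm ignores the order of the examples, the factor $\frac12$ disappears. For algorithms with tests, it is the product of the number of branches and the number of parameters which must be of order $np$. Finally, we give real analytic perfect learning algorithms for logistic and tanh networks with $O(np)$ parameters. These results are collected in Theorem~\ref{main}.

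\interParagraphSpace

The obstruction has its roots in classical interpolation theory. On the line, the polynomials of degree less than $p$ interpolate arbitrary values at arbitrary $p$ points. Haar \cite{H18} saw that for $p\geq2$ no $p$--dimensional space of continuous functions of several variables can do the same. One exchanges two points along disjoint paths, and the interpolation determinant changes its sign. Mairhuber \cite{M56} and Curtis \cite{C59} developed this argument, and Borsuk \cite{B57} initiated the study of how large the space must be. A continuous map $\R^n\to\R^N$ which sends any $p$ distinct points to linearly independent vectors is called $p$--\emph{regular}. Boltyanskii, Ryshkov and Shashkin \cite{BRS60} proved that such a map requires $N\geq(n+1)\lfloor p/2\rfloor$. Cohen and Handel \cite{CH78} in the plane, and Chisholm \cite{C79} for $n$ a power of two, raised the bound to almost $np$ (see also \cite{BCCLZ21}). On the other hand, $p$--regular maps exist with $N\leq(n+1)p$ \cite{BJJM19}.

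These bounds of order $np$ concern models which are linear in their parameters. Nonlinear models escape them. Already the family $\sum_{r<p}c_r(w\cdot x)^r$, with $n+p$ parameters, fits every data set. For neural networks with non--polynomial analytic activation functions, $O(n+p)$ parameters suffice on generic inputs \cite{MT23} (see \cite{M24} for deep networks). Our result says that a bound of the size found in \cite{BRS60} returns for all nonlinear models as soon as the parameters are chosen continuously. In contrast to the linear case, this size is then asymptotically optimal.

\interParagraphSpace

The continuous selection of parameters has been studied before. DeVore, Howard and Micchelli \cite{DHM89} used the Borsuk--Ulam theorem to bound its approximation power, and Yarotsky \cite{Y24} adapted their argument to gradient flow. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV99} proved that best approximation by neural networks is not continuous. In these works, as in \cite{HOPRS22}, the target varies in a fixed normed space. For a training set this means that the labels vary while the inputs stay fixed, which cannot give more than $N\geq p$. We fix the labels and move the inputs. The difficulty is that the parameters need not determine the inputs, so that a comparison of dimensions is of no use.

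The order $np$ also appears in the law of robustness of Bubeck and Sellke \cite{BS21}. That law concerns the Lipschitz constant of the learned function on random data, for models with polynomially bounded parameters. Ours concerns the continuity of the algorithm on worst case data and assumes nothing about the model.

\section{An unfeasibility result for all architectures}

Let $n,p\geq2$, and let $\F_p$ be the set of all $\gamma=(\gamma_1,\dots,\gamma_p)\in(\R^n)^p$ with distinct entries. The training data sets of length $p$ are the elements $(\gamma,\zeta)$ of $\U_p:=\F_p\times\R^p$. We call $\gamma_j$ the input and $\zeta_j$ the label of the $j$--th example.

A \emph{model} with $N$ parameters is an arbitrary map $o:\R^N\times\R^n\to\R$. Its quadratic error is
\[
E_{\gamma,\zeta}(\theta):=\sum_{1\leq j\leq p}(\zeta_j-o(\theta,\gamma_j))^2 .
\]
A \emph{specification} is a map $\Pi:\U_p\to\R^N$. Following \cite{HOPRS22}, we call it \emph{perfect} if $\Pi(\gamma,\zeta)$ is a global minimizer of $E_{\gamma,\zeta}$ whenever one exists. We call it \emph{interpolating} if $E_{\gamma,\zeta}(\Pi(\gamma,\zeta))=0$ holds for all data sets. An interpolating specification is perfect.

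For classification we fix an integer $1\leq k\leq p/2$ and the label vector $\eps\in\{\pm1\}^p$ which has the entry $1$ exactly in the positions $1,3,\dots,2k-1$. Every division into two classes has this form after renumbering the examples and naming the smaller class $1$. A specification for these labels is a map $\Pi$ from $\F_p$, or from a subset of it, to $\R^N$. It \emph{misclassifies} the $j$--th example of $\gamma$ if $\eps_j\,o(\Pi(\gamma),\gamma_j)\leq0$.

A \emph{conflict} between $\gamma,\gamma'\in\F_p$ is a point $x\in\R^n$ such that $x=\gamma_i=\gamma'_j$ for some $i,j$ with $\eps_i\neq\eps_j$. If $\Pi(\gamma)=\Pi(\gamma')$, then every conflict is misclassified in at least one of the two data sets, whatever the model.

\interParagraphSpace

We now construct the inputs on which the lower bounds will be proved. Choose $\rho>0$ and points $c_1,\dots,c_{p-k}\in\R^n$ at mutual distances at least $6\rho$. For $(y,t)\in\R^{n-1}\times\R$ put
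\[
\bar y:=\frac{y}{\max\{1,|y|\}},\qquad \bar t:=\frac{t}{\max\{1,|t|\}},\qquad s:=\sqrt{1-|\bar y|^2},
\]
and
\[
a(y,t):=(\bar y,\;s(\bar t+1)),\qquad b(y,t):=(-\bar y,\;s(\bar t-1)).
\]
The maps $a,b:\R^n\to\R^n$ are continuous and satisfy $|a|\leq2$, $|b|\leq2$ and $|a-b|=2$. For $u=(u_1,\dots,u_k)\in(\R^n)^k$ define $\gamma=\Gamma(u)$ by
\[
\gamma_{2i-1}:=c_i+\rho\,a(u_i),\qquad \gamma_{2i}:=c_i+\rho\,b(u_i)\qquad(1\leq i\leq k)
\]
and $\gamma_j:=c_{j-k}$ for $j>2k$. These inputs have mutual distances at least $2\rho$. Since $a$ and $b$ depend only on $(\bar y,\bar t)$, the image $\K$ of $\Gamma$ is a compact subset of $\F_p$.

If $p\leq2^n$ we may take $\rho=1/14$ and $|c_i|\leq6/7$, by the usual volume bound for a maximal separated set. All inputs then lie in the unit ball, at mutual distances at least $1/7$. So the lower bounds do not come from inputs which nearly coincide.

\begin{lemma}
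\label{conflict}
For every continuous map $\Pi:\K\to\R^N$ there exist $\gamma,\gamma'\in\K$ with $\Pi(\gamma)=\Pi(\gamma')$ which have at least $2k-2N/n$ conflicts.
\end{lemma}

\begin{proof}
We may assume $N<nk$. Call a real number \emph{small} if its absolute value is less than $1$.

We first count the conflicts between $\Gamma(u)$ and $\Gamma(-u)$ which come from the $i$--th pair of examples. Write $u_i=(y,t)$. Then
\[
a(-u_i)=(-\bar y,\;s(1-\bar t)),\qquad b(-u_i)=(\bar y,\;-s(\bar t+1)).
\]
There are three cases.
\begin{itemize}
\item If $|y|\geq1$, then $s=0$. Hence $a(u_i)=b(-u_i)$ and $b(u_i)=a(-u_i)$, and we obtain two conflicts.
\item If $|y|<1$ and $|t|\geq1$, then either $\bar t=1$ and $b(u_i)=a(-u_i)$, or $\bar t=-1$ and $a(u_i)=b(-u_i)$. We obtain one conflict, and $u_i$ has $n-1\geq n/2$ small coordinates.
\item If $|y|<1$ and $|t|<1$, then $u_i$ has $n$ small coordinates.
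\end{itemize}
In every case the pair contributes at least $2-2d_i/n$ conflicts, where $d_i$ is the number of small coordinates of $u_i$. Different pairs contribute different points. Therefore $\Gamma(u)$ and $\Gamma(-u)$ have at least $2k-2N/n$ conflicts whenever $u\in\R^{nk}$ has at most $N$ small coordinates.

We find such a $u$ by a device familiar from Gale's lemma and its use in \cite{B78}. Let $\Lambda:\R^{N+1}\to\R^{nk}$ send the coefficient vector of a polynomial of degree at most $N$ to its values at $1,\dots,nk$. For $z$ in the unit sphere $S^N$, at most $N$ coordinates of $\Lambda z$ vanish. The $(N+1)$--th smallest absolute value of a coordinate of $\Lambda z$ is thus a positive continuous function on $S^N$. After multiplying $\Lambda$ by a constant we may assume that this function is at least $1$. Then $\Lambda z$ has at most $N$ small coordinates for every $z\in S^N$.

By the Borsuk--Ulam theorem, the map $\Pi\circ\Gamma\circ\Lambda:S^N\to\R^N$ takes the same value at two antipodal points $z$ and $-z$. Put $\gamma:=\Gamma(\Lambda z)$ and $\gamma':=\Gamma(-\Lambda z)$.
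\end{proof}

Next we allow tests. We say that a specification has $B$ \emph{branches} if its domain is a disjoint union of $B$ locally closed sets, on each of which it is continuous. This covers every computation tree with $B$ leaves which evaluates continuous functions and tests their signs, as in Smale's theory of topological complexity \cite{S87}. The operations and their number are not restricted.

\begin{lemma}
\label{branches}
Let $o$ be a continuous model with $N$ parameters. Every specification on $\K$ with $B$ branches misclassifies at least
\[
k-\Big\lfloor\frac{B(N+1)-1}{n}\Big\rfloor
\]
examples of some $\gamma\in\K$.
\end{lemma}

\begin{proof}
Suppose that at most $e$ examples are ever misclassified, and let $S_1,\dots,S_B$ be the branches. Each $S_\beta$ is closed in an open subset $O_\beta$ of $\K$. By Tietze's theorem the restriction of the specification to $S_\beta$ extends to a continuous map $\Pi_\beta:O_\beta\to\R^N$. Correct classification of an example is an open condition. After shrinking $O_\beta$ around $S_\beta$, we may therefore assume that $\Pi_\beta$ misclassifies at most $e$ examples everywhere on $O_\beta$.

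Let $\varphi_1,\dots,\varphi_B$ be a partition of unity subordinate to this cover. Extending the products by zero, we obtain a continuous map
\[
\widetilde\Pi:=(\varphi_1,\dots,\varphi_{B-1},\;\varphi_1\Pi_1,\dots,\varphi_B\Pi_B):\K\to\R^{M},
\]
where $M:=B(N+1)-1$. Let $\gamma,\gamma'$ be given by Lemma~\ref{conflict} for $\widetilde\Pi$. There is a $\beta$ with $\varphi_\beta(\gamma)=\varphi_\beta(\gamma')>0$, and then $\Pi_\beta(\gamma)=\Pi_\beta(\gamma')$. Counting conflicts gives $2e\geq2k-2M/n$.
\end{proof}

A specification on $\U_p$ is \emph{symmetric} if it does not change when the examples $(\gamma_j,\zeta_j)$ are permuted. Full batch backpropagation from a fixed initialization has this property. For symmetric specifications, the characteristic class obstruction of \cite{CH78,C79} extends from linear models to all models. Let $\alpha(p)$ be the number of ones in the binary expansion of $p$.

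\begin{lemma}
\label{symmetric}
Let $n$ be a power of two. If a model with $N$ parameters has a continuous symmetric interpolating specification, then $N\geq n(p-\alpha(p))+\alpha(p)$.
\end{lemma}

\begin{proof}
The quotient of $\U_p$ by the symmetric group $\mathfrak S_p$ is a vector bundle $\xi$ of rank $p$ over $\F_p/\mathfrak S_p$. We use Chisholm's result \cite{C79} (see also \cite{BCCLZ21}) that for $n$ a power of two the dual Stiefel--Whitney class $\bar w_d(\xi)$ is nonzero in degree $d:=(n-1)(p-\alpha(p))$.

The specification $\Pi$ descends to the total space of $\xi$. For $\zeta\neq0$ we have $\Pi(\gamma,\zeta)-\Pi(\gamma,-\zeta)\neq0$, because $\Pi$ is interpolating. This difference is odd in $\zeta$. Restricted to $|\zeta|=1$, it defines a nowhere vanishing section of the sum of $N$ copies of the tautological line bundle over the projective bundle $P(\xi)$. Hence $\tau^N=0$, where $\tau$ is the first Stiefel--Whitney class of that line bundle.

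The ring $H^*(P(\xi);\Z/2)$ is free over the cohomology of the base, with basis $1,\tau,\dots,\tau^{p-1}$ and relation $\sum_iw_i(\xi)\tau^{p-i}=0$. By induction on $j$, the coefficient of $\tau^{p-1}$ in $\tau^{p-1+j}$ is $\bar w_j(\xi)$. Thus $\tau^{p-1+d}\neq0$ and $N\geq p+d$, which is the assertion.
\end{proof}

A perfect specification is not required to interpolate. To apply Lemma~\ref{conflict} to it, we combine the differentiation argument of \cite{HOPRS22} with the inverse function theorem. A \emph{standard architecture} has one or more hidden layers of arbitrary widths, with consecutive layers fully connected and hidden activation functions among logistic, tanh and sin. Its output neuron has a continuously differentiable activation function $f$ with $f'(0)\neq0$. Its parameters are all weights and thresholds.

\begin{lemma}
\label{perfect}
Let $\Pi$ be a continuously differentiable perfect specification for a standard architecture, and let $\zeta^0:=(f(0),\dots,f(0))$. There exists $\delta>0$ such that $\Pi$ fits the data set $(\gamma,\zeta^0+\delta\eps)$ exactly for every $\gamma\in\K$.
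\end{lemma}

\begin{proof}
Call a data set \emph{realizable} if some parameter vector fits it exactly. The map
\[
\Psi:\U_p\to\U_p,\qquad \Psi(\gamma,\zeta):=\big(\gamma,\,(o(\Pi(\gamma,\zeta),\gamma_j))_{1\leq j\leq p}\big)
\]
is continuously differentiable. All its values are realizable, and it fixes every realizable data set because $\Pi$ is perfect.

Choose one neuron in each hidden layer and let $G$ be the composition of their activation functions. The architecture computes $f(vG(w\cdot x+t))$ for all $v,t\in\R$ and $w\in\R^n$. The function $G$ is analytic, bounded and nonconstant, so it is not a polynomial.

Fix $\gamma\in\F_p$. We claim that the vectors $(G(w\cdot\gamma_j+t))_j$ span $\R^p$. Choose $w$ such that the numbers $w\cdot\gamma_j$ are distinct, and $t$ such that $G^{(r)}(t)\neq0$ for $0\leq r<p$. The derivatives of order $0,\dots,p-1$ of $\lambda\mapsto(G(\lambda w\cdot\gamma_j+t))_j$ at $\lambda=0$ belong to the span. Up to nonzero factors they are the columns of an invertible Vandermonde matrix, which proves the claim.

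The curves $v\mapsto(\gamma,(f(vG(w\cdot\gamma_j+t)))_j)$ are fixed pointwise by $\Psi$ and pass through $(\gamma,\zeta^0)$ at $v=0$. Their tangent vectors there span $\{0\}\times\R^p$. Thus the derivative of $\Psi$ at $(\gamma,\zeta^0)$ is block triangular with identity blocks on the diagonal. By the inverse function theorem, the image of $\Psi$ contains a neighborhood of $(\gamma,\zeta^0)$. Since $\K$ is compact, it contains $\K\times\{\zeta^0+\delta\eps\}$ for some $\delta>0$. These data sets are realizable, so $\Pi$ fits them exactly.
\end{proof}

We can now state the unfeasibility result.

\begin{theorem}
\label{lower}
For every model with $N$ parameters, every continuous specification for the labels $\eps$ misclassifies at least $k-\lfloor N/n\rfloor$ examples of some $\gamma\in\K$. If
\[
N<n\lfloor p/2\rfloor,
\]
then no model with $N$ parameters has a continuous interpolating specification, and no standard architecture with $N$ parameters has a continuously differentiable perfect specification.
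\end{theorem}

\begin{proof}
The two data sets of Lemma~\ref{conflict} together contain at least $2k-2N/n$ misclassified examples. One of them contains at least $k-N/n$, and this number may be rounded up.

Now let $k=\lfloor p/2\rfloor$ and $N<nk$. By Lemma~\ref{conflict}, every continuous map $\K\to\R^N$ takes the same value at two elements with a conflict. So it cannot fit labels of the form $(c,\dots,c)+\delta\eps$, with fixed $c\in\R$ and $\delta>0$, on all of $\K$. This excludes interpolating specifications and, by Lemma~\ref{perfect}, the perfect specifications in question.
\end{proof}

For backpropagation in continuous time, the failure does not go away with longer training. The compactness argument below is the one used in \cite{Y24}.

\begin{corollary}
\label{flow}
Let $p=2k$, let $o$ be a model of class $C^2$ with $N$ parameters, and let $\theta_\gamma(t)$ be the gradient flow of $E_{\gamma,\eps}$, with an initial value that is constant or depends continuously on $\gamma$. There exists $\gamma\in\K$ such that
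\[
E_{\gamma,\eps}(\theta_\gamma(t))\geq p-2N/n\qquad\text{for all }t\geq0 .
\]
\end{corollary}

\begin{proof}
Since $\int_0^t|\dot\theta_\gamma|^2\leq E_{\gamma,\eps}(\theta_\gamma(0))$, the flow exists for all $t\geq0$. It depends continuously on $\gamma$. Apply Lemma~\ref{conflict} to $\gamma\mapsto\theta_\gamma(t)$. A conflict at which the model takes the value $z$ contributes $(1-z)^2+(1+z)^2\geq2$ to the sum of the two errors. Hence the set of $\gamma\in\K$ which satisfy the asserted inequality at time $t$ is nonempty. These sets are compact and decrease with $t$, so they have a common point.
\end{proof}

The zero function has error $p$. Thus, if $N$ is small compared with $np$, there is for every initialization a well separated data set on which gradient flow never does appreciably better than the zero function. This holds even if the model is able to fit every data set exactly.

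\section{A matching feasibility result}

With two classes, an algorithm may store the inputs of the smaller class and forget the others. With $p$ different labels there is no large class to forget, and one might expect the cost to rise to $np$. We show that it suffices to store half of the coordinates of every input, together with $O(p)$ further numbers.

\begin{lemma}
\label{half}
There exist a model of class $C^\infty$ with at most $p\lceil n/2\rceil+5p$ parameters and an interpolating specification of class $C^\infty$ for it.
\end{lemma}

\begin{proof}
Let $q:=\lceil n/2\rceil$. Appending a zero coordinate if necessary, write the points of $\R^n$ as $x=(y,z)\in\R^q\times\R^q$, and put
\[
P_jx:=z+jy\in\R^q\qquad(1\leq j\leq p).
\]
For $i\neq j$ the kernels of $P_i$ and $P_j$ meet only in $0$. We shall store the vectors $P_j\gamma_j$. An ambiguity arises when another input has the same image under $P_j$ as $\gamma_j$. To record these events, put
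\[
L_e(\gamma):=P_j(\gamma_i-\gamma_j)\qquad\text{for }e=(i,j)\in\{1,\dots,p\}^2,
\]
and call $D(\gamma):=\{e:L_e(\gamma)=0\}$ the \emph{pattern} of $\gamma\in\F_p$. Every pattern contains the pairs $(i,i)$. We show first that $4p-2$ smooth functions of $\gamma$ determine its pattern.

Associate with $e=(i,j)$ the linear form
\[
\lambda_e:=Z_i-Z_j+j(Y_i-Y_j)
\]
in $2p$ scalar indeterminates. The \emph{rank} $\rk D$ of a pattern $D$ is the dimension of the span of the $\lambda_e$ with $e\in D$. It lies between $0$ and $2p-2$. Each of the $q$ coordinates of $L_e(\gamma)$ is the value of $\lambda_e$ at a point of $\R^{2p}$ which does not depend on $e$. Therefore a pattern contains every $e$ for which $\lambda_e$ belongs to its span. It follows that for patterns $D,D'$
\begin{equation}
\label{rank}
D\subsetneq D'\quad\text{implies}\quad\rk D<\rk D'.
\end{equation}

Let $\eta:\R\to\R$ be smooth, positive on $(0,\infty)$ and zero elsewhere. For each pattern $D$ put
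\[
\varphi_D(\gamma):=\prod_{e\in D,\ e'\notin D}\eta\big(|L_{e'}(\gamma)|^2-|L_e(\gamma)|^2\big).
\]
Clearly $\varphi_{D(\gamma)}(\gamma)>0$. If $\varphi_D(\gamma)>0$, then $L_{e'}(\gamma)\neq0$ for all $e'\notin D$, so $D(\gamma)\subset D$. Moreover, any two patterns $D,D'$ with $\varphi_D(\gamma)>0$ and $\varphi_{D'}(\gamma)>0$ are nested. Otherwise, elements $e\in D\setminus D'$ and $e'\in D'\setminus D$ would give both $|L_e(\gamma)|<|L_{e'}(\gamma)|$ and the reverse inequality.

Number the patterns by distinct integers $\kappa(D)$, and define for $0\leq r\leq2p-2$
\[
\mu_r:=\sum_{\rk D=r}\varphi_D,\qquad \nu_r:=\sum_{\rk D=r}\kappa(D)\varphi_D .
\]
By \eqref{rank}, at each $\gamma$ at most one $\varphi_D$ of a given rank is nonzero. The least $r$ with $\mu_r(\gamma)\neq0$ is $\rk D(\gamma)$, and for this $r$ we have $\nu_r(\gamma)/\mu_r(\gamma)=\kappa(D(\gamma))$. So the $\mu_r(\gamma)$ and $\nu_r(\gamma)$ determine $D(\gamma)$.

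Let $\omega(\gamma):=\sum_j|\gamma_j|^2+\sum_{i<j}|\gamma_i-\gamma_j|^{-2}$, and consider the smooth map
\[
\Pi_0(\gamma):=\big((P_j\gamma_j)_j,\ (\mu_r(\gamma),\nu_r(\gamma))_r,\ \omega(\gamma)\big)\in\R^{M},
\]
where $M:=pq+4p-1$. We claim that the sets
\[
C_j:=\{(\Pi_0(\gamma),\gamma_j):\gamma\in\F_p\}\subset\R^M\times\R^n\qquad(1\leq j\leq p)
\]
are closed and pairwise disjoint. They are closed because the sublevel sets of $\omega$ in $\F_p$ are compact. Suppose that $\Pi_0(\gamma)=\Pi_0(\gamma')$ and $\gamma_i=\gamma'_j$ with $i\neq j$. Then
\[
P_j\gamma_i=P_j\gamma'_j=P_j\gamma_j\qquad\text{and}\qquad P_i\gamma'_j=P_i\gamma_i=P_i\gamma'_i .
\]
Hence $(i,j)\in D(\gamma)$ and $(j,i)\in D(\gamma')=D(\gamma)$. So $\gamma_i-\gamma_j$ lies in the kernels of both $P_j$ and $P_i$. This gives $\gamma_i=\gamma_j$, a contradiction.

Choose smooth functions $\chi_j$ on $\R^M\times\R^n$ which equal $1$ on $C_j$ and $0$ on $C_i$ for $i\neq j$. The model
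\[
o((\theta_0,v),x):=\sum_{1\leq j\leq p}v_j\,\chi_j(\theta_0,x)
\]
has $M+p<pq+5p$ parameters, and $\Pi(\gamma,\zeta):=(\Pi_0(\gamma),\zeta)$ is an interpolating specification for it.
\end{proof}

The model just constructed is not a neural network. The next lemma gives explicit weights for ordinary networks.

\begin{lemma}
\label{network}
Let $m:=\min\{n+1,p\}$, and consider logistic or tanh networks with two hidden layers and linear output.
\begin{enumerate}
\item[(a)] For the widths $m$ and $p$ there is a real analytic interpolating specification on $\U_p$.
\item[(b)] For the widths $m$ and $k$ there is a real analytic specification on $\F_p$ for the labels $\eps$ which never misclassifies an example.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be the logistic function. Since $\tanh u=2\sigma(2u)-1$, a linear change of the parameters converts logistic networks into tanh networks. So it suffices to treat $\sigma$.

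Fix $\gamma\in\F_p$. We need linear forms $\ell_1,\dots,\ell_m$ on $\R^n$ with sum zero which jointly separate the inputs. If $m=n+1$, take the $n$ coordinates and their negated sum. Otherwise take $\ell_r(x):=(\gamma_r-\gamma_{r+1})\cdot x$, with indices modulo $p$. These forms separate the inputs because each $\gamma_i-\gamma_j$ lies in the span of the vectors $\gamma_r-\gamma_{r+1}$.

Put $c:=1+\sum_{r,j}\ell_r(\gamma_j)^2$, so that all numbers $c+\ell_r(\gamma_j)$ are positive. The first hidden layer computes $h_r(x):=\sigma(c+\ell_r(x))$ for $1\leq r\leq m$. The functions
\[
Q_j(x):=\sum_{1\leq r\leq m}\frac{h_r(x)-h_r(\gamma_j)}{\sigma'(c+\ell_r(\gamma_j))}\qquad(1\leq j\leq p)
\]
are affine in $h_1,\dots,h_m$ and satisfy $Q_j(\gamma_j)=0$. As $\sigma$ is increasing and strictly concave on $(0,\infty)$, we have for $i\neq j$
\[
Q_j(\gamma_i)<\sum_{1\leq r\leq m}\big(\ell_r(\gamma_i)-\ell_r(\gamma_j)\big)=0 .
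\]
Put $T:=-\log(4p)\sum_{i\neq j}Q_j(\gamma_i)^{-1}$, so that $TQ_j(\gamma_i)\leq-\log(4p)$ for $i\neq j$. The second hidden layer computes $H_j(x):=\sigma(TQ_j(x))$. From $0<\sigma(u)<e^u$ we obtain
\[
H_j(\gamma_j)=\frac12,\qquad 0<H_j(\gamma_i)<\frac1{4p}\quad(i\neq j).
\]

The matrix $(H_j(\gamma_i))_{i,j}$ is strictly diagonally dominant and hence invertible. For (a), take as output weights the solution $v$ of the system $\sum_jv_jH_j(\gamma_i)=\zeta_i$. For (b), keep only the $k$ neurons with $\eps_j=1$ and output $\sum_{\eps_j=1}H_j(x)-\frac14$. This is at least $\frac14$ at the inputs with label $1$, and at most $-\frac18$ at the others. All weights and thresholds are real analytic functions of the data.
\end{proof}

It remains to show that tests can replace parameters. We use a coloring argument which is standard in dimension theory.

\begin{lemma}
\label{tests}
Let $\K'\subset\F_p$ be compact and suppose $B\lfloor(N+1)/2\rfloor>nk$. Then some continuous model with $N$ parameters has a specification on $\K'$ with at most $B$ branches which never misclassifies an example.
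\end{lemma}

\begin{proof}
Let $\delta>0$ be a lower bound for the distances between the inputs of any $\gamma\in\K'$. Let $\gamma^+\in\R^{nk}$ be the list of the inputs with label $1$. Triangulate a cube containing all these lists by simplices of diameter less than $\delta/3$, and pass to the barycentric subdivision. Color each barycenter by the dimension of its face. This uses $nk+1$ colors, and the vertices of any simplex have different colors.

Put $d:=\lfloor(N-1)/2\rfloor$ and split the colors into at most $B$ groups of size at most $d+1$. The vertices of the $\beta$--th group span a subcomplex $T_\beta$ of dimension at most $d$. Let $O_\beta\subset\K'$ be the open set where $\gamma^+$ has a positive barycentric coordinate at a vertex of this group. Discarding the coordinates of the other groups and normalizing, we obtain a continuous map $\pi_\beta:O_\beta\to T_\beta$ with $|\pi_\beta(\gamma)-\gamma^+|<\delta/3$.

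Since $2d+1\leq N$, the union of the $T_\beta$ has an embedding $\iota$ into $\R^N$. By Tietze's theorem its inverse extends to a continuous map $\theta\mapsto(x_1(\theta),\dots,x_k(\theta))$ from $\R^N$ to $(\R^n)^k$. Put
\[
o(\theta,x):=\frac\delta2-\min_{1\leq i\leq k}|x-x_i(\theta)|,
\]
and let $\Pi(\gamma):=\iota(\pi_\beta(\gamma))$ for the least $\beta$ with $\gamma\in O_\beta$. The resulting branches are locally closed. The minimum above is less than $\delta/3$ at inputs with label $1$, and greater than $2\delta/3$ at the others.
\end{proof}

Putting the two sections together, we obtain the main result.

\begin{theorem}
\label{main}
Let $n,p\geq2$ and $1\leq k\leq p/2$.
\begin{enumerate}
\item[(i)] Consider two classes of sizes $k$ and $p-k$. Over all models with $N$ parameters and all continuous specifications on $\F_p$, the least worst case number of misclassified examples is exactly
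\[
\max\{0,\;k-\lfloor N/n\rfloor\}.
\]
\item[(ii)] The least number $N$ of parameters of a model with a continuous interpolating specification satisfies
\[
n\lfloor p/2\rfloor\leq N\leq p\lceil n/2\rceil+5p .
\]
The same holds if model and specification must be of class $C^\infty$.
\item[(iii)] If the continuous interpolating specification must be symmetric and $n$ is a power of two, then this least number satisfies
\[
n(p-\alpha(p))+\alpha(p)\leq N\leq(n+1)p .
\]
\item[(iv)] Consider a compact subset of $\F_p$ containing $\K$. For the existence of a continuous model with $N$ parameters and a specification on this set with at most $B$ branches which never misclassifies, the condition $B(N+1)>nk$ is necessary and the condition $B\lfloor(N+1)/2\rfloor>nk$ is sufficient.
\item[(v)] The least number $N$ of parameters of a standard architecture with a continuously differentiable perfect specification satisfies
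\[
n\lfloor p/2\rfloor\leq N\leq np+\min\{n,p\}^2+O(n+p).
\]
A logistic or tanh network with at most $k(n+3)+(n+1)^2+1$ parameters has a real analytic specification which classifies without error.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in (i), (ii) and (v) are contained in Theorem~\ref{lower}. For the upper bound in (i), store the first $\min\{k,\lfloor N/n\rfloor\}$ inputs of the smaller class as parameters, and let the model return $1$ at the stored points and $-1$ elsewhere. The upper bound in (ii) is Lemma~\ref{half}.

The lower bound in (iii) is Lemma~\ref{symmetric}. For the upper bound take a $p$--regular map $\psi:\R^n\to\R^N$ with $N\leq(n+1)p$, which exists by \cite{BJJM19}, and the model $\theta\cdot\psi(x)$. The system $\theta\cdot\psi(\gamma_j)=\zeta_j$ always has rank $p$. Its solution of least norm is therefore continuous in the data, and it is symmetric.

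Part (iv) follows from Lemmas~\ref{branches} and~\ref{tests}. The upper bounds in (v) follow from Lemma~\ref{network}, because a network with hidden widths $m$ and $m'$ has $m(n+1)+m'(m+2)+1$ parameters.
\end{proof}

When $n\to\infty$ and $k/n\to\infty$, the classifier in (v) has $(1+o(1))nk$ parameters. By (i), logistic and tanh networks with two hidden layers are then asymptotically optimal among all models which can be trained continuously.

\section{Outlook}

Our lower bounds are worst case statements. They apply to a randomized algorithm with continuous steps once its random choices are fixed, but the bad data set depends on these choices. They do not prevent a randomly initialized network with far fewer than $np$ parameters from fitting a typical data set, as happens in \cite{MZ22}. What they limit is the possibility of a guarantee for all data sets. For instance, suppose that one of $B$ fixed runs of backpropagation, each of finite length, classifies every element of $\K$ correctly, where the successful run may depend on the data. Then Lemma~\ref{branches} gives $B>nk/(N+1)$.

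Some constants remain to be determined. The term $O(n+p)$ in the bound for real labels is negligible only when $n$ and $p$ are both large. The factor $\frac12$ is attained there by an abstract smooth model, and we do not know whether a standard architecture attains it. The construction of Lemma~\ref{network} uses the saturation of the activation function and does not cover sin.

Finally, for symmetric specifications and arbitrary $n$, one may restrict the inputs to a subspace and apply Lemma~\ref{symmetric} with the largest power of two not exceeding $n$. A lower bound of $(1-o(1))np$ in all dimensions would imply the same bound for $p$--regular maps.

\end{document}
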